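# On the Mixed Norms That Weight Decay Can Induce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay in a linear network acts as a regularizer on the predictor, and the architecture decides which one. Dai, Karzand and Srebro asked which mixed quasi-norms, with outer exponent $p$ and inner exponent $q$, arise in this way when no weights are shared. Their necessary and sufficient conditions did not match. We prove that such a quasi-norm arises exactly when $a=2/p$ and $b=2/q$ are integers with $b\le a+1$. We also determine how well the excluded integer cases can be approximated. For $d$ groups of size $T$, the least distortion over networks of all depths and widths has order $\min\{d,\log T/\log\log T\}^{(b-a-1)/2}$. For $\ell_p$ we find the least distortion up to a factor $\sqrt2$. The proofs turn weight decay in an arbitrary network into a sum of mutual informations. The nested quasi-norms and the norms that can be induced are classified as well.

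## 1 Introduction

A multiplicative parametrization writes each coefficient of a model as a product of factors, or a sum of such products, and penalizes the factors. Minimizing over the factorizations leaves a regularizer on the coefficients. Squared penalties on $D$ entrywise factors give the $\ell_{2/D}$ quasi-norm [7, 8], and factors attached to groups give group sparsity [10, 15]. These identities make sparse estimation accessible to smooth optimization. They also describe the bias of weight decay in linear networks [6, 14].

In multitask feature learning, a coefficient is the product of a factor common to all tasks and a factor specific to one task [4, 12]. Wang, Bi, Yu and Sun [16] gave the two factors different exponents and eliminated the common factor in closed form. The result is a mixed quasi-norm whose outer exponent $p$ is smaller than its inner exponent $q$. The recent catalogue of Kolb et al. [10] also concerns this range, and it leaves open which regularizers have a smooth variational form in general. Penalties with $p>q$, such as the exclusive lasso [17], make the entries of a group compete and need a different construction.

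Dai, Karzand and Srebro [6] posed the reverse problem: given a regularizer, find a network on which plain weight decay induces it. For networks without shared weights, they showed that $\ell_p$ can be induced exactly when $2/p$ is an integer. For mixed quasi-norms, they showed that $2/p$ and $2/q$ must be integers, and they built networks when in addition $2/q\le 2/p+1$. The cases $2/q\ge 2/p+2$ remained open. Restricting to two coordinates cannot decide them, because every such restriction can be induced.

In this paper, we show that none of the remaining cases can be induced, even up to a factor independent of the dimension. We find the exact order of the best factor, which involves an iterated logarithm, and give a network that attains it. The method resembles the elimination step of [16], but is applied on a logarithmic scale to every layer at once. Two earlier ideas enter: the entropy of a convex corner [5, 11], and the description of the paths of a network by a Markov chain [3]. Beyond elementary convexity, the proofs use only the chain rule, data processing, and the inequalities of Gibbs and Kraft.

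## 2 The Multiplicative Network Model

A *network* $\mathcal N$ is a finite directed graph with layers $0,\dots,D$. Layer $0$ consists of the inputs, layer $D$ is a single output, and edges lead from each layer to the next. Every unit lies on a path from an input to the output. Each edge has its own weight, and $W_l$ is the matrix of weights entering layer $l$. The network computes a linear predictor whose coefficient at input $x$ is
$$\alpha_x(w)=\sum_{\text{paths from }x\text{ to the output}}\ \prod_{e\in\text{path}}w_e .$$
Weight decay is equivalent to the penalty $R(\alpha)=\min\{\|w\|_2^2:\alpha(w)=\alpha\}$. Rescaling the layers and applying the AM–GM inequality gives, as in [13],
$$R(\alpha)=D\,\|\alpha\|_{\mathcal N}^{2/D},\qquad \|\alpha\|_{\mathcal N}=\min_{\alpha(w)=\alpha}\ \prod_l\|W_l\|_F .$$
The unit ball $B_{\mathcal N}=\{\alpha(w):\|W_l\|_F\le1\text{ for all }l\}$ is compact. It is closed under shrinking coordinates and changing their signs. Appending single-unit layers does not change it, so we may always take $D$ large. Deleting inputs restricts $\|\cdot\|_{\mathcal N}$ to the remaining coordinates.

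The network *induces* a quasi-norm $\Omega$ if $R$ is a strictly increasing function of $\Omega$. By homogeneity, this means that the *distortion*
$$\Delta(\mathcal N,\Omega)=\sup_{\alpha\ne0}\frac{\|\alpha\|_{\mathcal N}}{\Omega(\alpha)}\cdot\sup_{\alpha\ne0}\frac{\Omega(\alpha)}{\|\alpha\|_{\mathcal N}}$$
equals $1$. Let $\Delta^*(\Omega)$ be its infimum over all networks.

Arrange the inputs $x=(j,t)$ in $d$ rows of length $T$, and let $\alpha^j$ denote row $j$. In multitask learning, $j$ is a feature and $t$ is a task. For $a,b>0$, put
$$\Omega_{a,b}(\alpha)=\Big(\sum_j\|\alpha^j\|_q^p\Big)^{1/p},\qquad p=2/a,\quad q=2/b .$$
We use the decomposition of [16] in a normalized form. We have $\Omega_{a,b}(\alpha)=1$ if and only if
$$\alpha_{jt}^2=c_j^{\,a}\,\beta_{jt}^{\,b}\tag{1}$$
for a probability vector $c$ on the rows and probability vectors $\beta_{j\cdot}$ within the rows. The factors are $c_j=\|\alpha^j\|_q^p$ and $\beta_{jt}=|\alpha_{jt}|^q/\|\alpha^j\|_q^q$, with $\beta_{j\cdot}$ arbitrary on a zero row.

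## 3 Theoretical Analysis

We prove (i) an exact classification of the mixed quasi-norms, (ii) the order of the distortion in the excluded integer cases, and (iii) the distortion of $\ell_p$.

Let $X$ be a random input with law $\pi$, and let $J$ be its row. Logarithms are natural unless a base is shown. Define
$$\Phi_\Omega(\pi)=\inf_{\Omega(\alpha)\le1}\mathbb E\log\alpha_X^{-2},$$
and define $\Phi_{\mathcal N}$ in the same way from $B_{\mathcal N}$. The logarithm separates the factors in (1), and Gibbs' inequality eliminates each of them. For $\Omega=\Omega_{a,b}$ this gives
$$\Phi_\Omega(\pi)=aH(J)+bH(X\mid J).\tag{2}$$
We can also pass back from $\Phi$ to the quasi-norm:
$$\Phi_{\mathcal N}\ge\Phi_\Omega-\tau\ \text{ for all }\pi\quad\Longrightarrow\quad\Omega\le e^{\tau/2}\|\cdot\|_{\mathcal N}.\tag{3}$$
Indeed, for nonzero $\alpha\in B_{\mathcal N}$, decompose $\alpha/\Omega(\alpha)$ by (1) and take $\pi_{jt}=c_j\beta_{jt}$. Then $\Phi_{\mathcal N}(\pi)\le\mathbb E\log\alpha_X^{-2}=\Phi_\Omega(\pi)-2\log\Omega(\alpha)$.

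**Theorem 1.** *Let $d,T\ge2$. Some network induces $\Omega_{a,b}$ if and only if $a$ and $b$ are positive integers with $b\le a+1$.*

**Proof.** Integrality and sufficiency are due to [6]. They also follow from Theorem 3 with $n=2$ and from the construction in Theorem 4. The necessity of $b\le a+1$ follows from the next three lemmas. The first computes $\Phi_{\mathcal N}$, the second draws consequences from the formula, and the third finds an obstruction on three coordinates. ∎

A *routing* of $\pi$ is a Markov chain $V=(V_0,\dots,V_D)$ that starts at $V_0=X\sim\pi$ and moves along edges. Its *cost* is
$$C(V)=H(X)+\sum_{l=1}^D I(V_{l-1};V_l).$$

**Lemma 1.** *$\Phi_{\mathcal N}(\pi)$ is the minimum cost of a routing of $\pi$.*

**Proof.** The minimum exists by compactness. Since $H(V_D)=0$, telescoping gives
$$C(V)=\sum_l\big[H(V_{l-1},V_l)-2H(V_l\mid V_{l-1})\big].\tag{4}$$

Take weights with all $\|W_l\|_F\le1$. Replacing them by their absolute values does not decrease any $|\alpha_x|$. We may thus assume $w\ge0$, and also $\alpha_x>0$ on the support of $\pi$. Let $h(y)$ be the sum of the path products from unit $y$ to the output. Route from $y$ to $z$ with probability $P(z\mid y)=w_{yz}h(z)/h(y)$. Along every realized path,
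$$\alpha_X=\prod_l \frac{w_{V_{l-1}V_l}}{P(V_l\mid V_{l-1})}.$$
Therefore
$$\mathbb E\log\alpha_X^{-2}=\sum_l\big[\mathbb E\log w_{V_{l-1}V_l}^{-2}-2H(V_l\mid V_{l-1})\big].\tag{5}$$
The squared weights of each layer sum to at most one. By Gibbs' inequality, (5) is at least (4).

Conversely, given a routing, put $w_{yz}=\Pr(V_{l-1}=y,V_l=z)^{1/2}$. Then $\|W_l\|_F=1$, and on the support of $\pi$,
$$\alpha_x=\mathbb E\Big[\prod_l \frac{w_{V_{l-1}V_l}}{P(V_l\mid V_{l-1})}\ \Big|\ X=x\Big].$$
Jensen's inequality gives (5) with $\le$ in place of equality, and the right side now equals (4). ∎

In the next two lemmas the rows may have different lengths. An input *reaches* a unit if a path joins them.

**Lemma 2.** *Let $\Omega=\Omega_{a,b}$ and $\delta=2\log\Delta(\mathcal N,\Omega)$.*

*(a) There are $\delta_-,\delta_+\ge0$ with sum $\delta$ such that $-\delta_-\le\Phi_{\mathcal N}-\Phi_\Omega\le\delta_+$.*

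*(b) Suppose all inputs in a set $S$ reach the same unit of layer $l\ge1$. If $S$ lies in one row, then $(b-l)\log|S|\le\delta$. If $S$ has at most one input per row, then $(a-l)\log|S|\le\delta$.*

*(c) If $V^j$ is the routing $V$ conditioned on $J=j$, then*
$$C(V)=\sum_j\Pr(J=j)\,C(V^j)+\sum_{l=0}^D I(J;V_l).$$

*(d) If $\rho_l$ is the number of inputs of row $J$ that reach $V_l$, then*
$$I(V_{l-1};V_l)\ge H(X\mid J)-\mathbb E\log\rho_l .$$

**Proof.** (a) Choose the best constants in $e^{-\delta_-/2}\Omega\le\|\cdot\|_{\mathcal N}\le e^{\delta_+/2}\Omega$ and compare the unit balls. Both transforms vanish at a point mass, so $\delta_\pm\ge0$.

(b) Route the uniform law on $S$ deterministically through the common unit. The term $H(X)$ and the first $l-1$ mutual informations are each at most $\log|S|$, and the other terms vanish. Hence $\Phi_{\mathcal N}\le l\log|S|$. Now use (a) and (2).

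(c) Since $J$ is a function of $V_0$, the Markov property gives
$$I(V_{l-1};V_l)=I(J,V_{l-1};V_l)=I(J;V_l)+I(V_{l-1};V_l\mid J).$$
Sum over $l$ and add $H(X)=I(J;V_0)+H(X\mid J)$.

(d) We have $I(V_{l-1};V_l)\ge I(X;V_l)\ge I(X;V_l\mid J)$ and $H(X\mid J,V_l)\le\mathbb E\log\rho_l$. ∎

**Lemma 3.** *Let $a,b$ be positive integers with $b\ge a+2$. No network induces $\Omega_{a,b}$ on the two rows $\{x_1,x_2\}$ and $\{x_3\}$.*

**Proof.** Suppose $\delta=0$, and let $V$ be an optimal routing of the uniform law. By Lemma 2(b), each of $V_0,\dots,V_{a-1}$ determines $J$. Also $C(V^j)\ge bH(X\mid J=j)$. Lemma 2(c) therefore gives
$$aH(J)+bH(X\mid J)=C(V)\ge bH(X\mid J)+aH(J)+I(J;V_a).$$
Equality must hold throughout. Thus $V_a$ is independent of $J$, and $C(V^2)=0$.

By the Markov property, $(V_a,V_{a+1})$ has the same law under both values of $J$. Under $J=2$ its components are independent, because $C(V^2)=0$. On the other hand, $a+1<b$, so by Lemma 2(b) no unit of layer $a+1$ is reached by both $x_1$ and $x_2$. Hence
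$$I(V_a;V_{a+1}\mid J=1)\ge I(X;V_{a+1}\mid J=1)=\log2,$$
a contradiction. ∎

Skip connections do not change Theorem 1. Suppose an arbitrary acyclic graph, with the inputs as its sources, induces a quasi-norm $\Omega$. Each set $A_\varepsilon=\{\alpha(w):\|w\|_2\le\varepsilon\}$ is then a multiple of the unit ball of $\Omega$. As $\varepsilon\to0$, its extent in coordinate $x$ has order $\varepsilon^{D_x}$, where $D_x$ is the distance from $x$ to the output. So all $D_x$ equal one number $D$, and the edges on shortest input–output paths form a layered network. The sets $\varepsilon^{-D}A_\varepsilon$ converge to the set $A_1$ of that network, which therefore also induces $\Omega$.

The obstruction grows when many rows have supports of very different sizes.

**Theorem 2.** *Let $a,b$ be positive integers with $r=b-a-1\ge1$. For $d\ge2$ and $T\ge16$,*
$$\Delta^*(\Omega_{a,b})=\Theta\Big(\min\Big\{d,\ \frac{\log T}{\log\log T}\Big\}^{r/2}\Big),$$
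*with constants depending only on $b$.*

**Proof.** For the lower bound, take the largest $m$ allowed in Lemma 4 below. For the upper bound, a network inducing $\Omega_{b-1,b}$ has distortion at most $d^{r/2}$ by Hölder's inequality. Lemma 5 in Section 5 gives the bound in terms of $T$. ∎

**Lemma 4.** *In the setting of Theorem 2, let $1\le m\le d$ and $M=(2m)^{2b^2}$. If $M^{m-1}\le T$, then every network has distortion at least $6^{-(b-1)/2}m^{r/2}$.*

**Proof.** We may assume $\delta\le r\log m$. For $j\le m$, choose a set $S_j$ of $M^{j-1}$ inputs in row $j$. Let $J$ be uniform on $\{1,\dots,m\}$ and let $X$ be uniform on $S_J$. Take an optimal routing, and put
$$\eta=H(X\mid J)=\mathbb E\log|S_J|,\qquad Y=V_{b-2},\qquad Z=V_{b-1}.$$
Parts (a) and (c) of Lemma 2 give $\sum_l I(J;V_l)\le a\log m+\delta$. By data processing,
$$(b-1)\,I(J;Y)\le a\log m+\delta.\tag{6}$$
We show that $Y$ nearly determines $J$ by estimating $I(Y;Z)$ from both sides.

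First, by Lemma 2(b), a unit in any of the layers $1,\dots,b-1$ is reached by at most $e^\delta$ inputs of each row. By Lemma 2(d), each of the first $b-2$ mutual informations is at least $\eta-\delta$. Subtracting them and $H(X)=\eta+\log m$ from $C(V)\le a\log m+b\eta+\delta$ leaves
$$I(Y;Z)\le\eta+(a-1)\log m+(b-1)\delta.\tag{7}$$

Second, let $\phi(x)=\Pr(x\text{ reaches }Z)$. The same bound on the number of inputs gives $\sum_{x\in S_j}\phi(x)\le e^\delta$ for each $j$. Thus $\xi=\log(|S_J|\phi(X))$ satisfies $\mathbb Ee^{\xi}\le e^\delta$. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and define $J',\xi'$ from it. By Jensen's inequality,
$$\mathbb E\max(\xi,\xi')\le\log\mathbb E(e^\xi+e^{\xi'})\le\delta+\log2 .$$
If $x$ reaches $y$, the law of $Z$ given $Y=y$ is supported on units reached by $x$. Its relative entropy with respect to the law of $Z$ is then at least $\log(1/\phi(x))$. Both $X$ and $X'$ reach $Y$, so
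$$\begin{aligned}
I(Y;Z)&\ge\mathbb E\max\Big(\log\frac1{\phi(X)},\ \log\frac1{\phi(X')}\Big)\\
&\ge\mathbb E\max(\log|S_J|,\log|S_{J'}|)-\mathbb E\max(\xi,\xi')\\
&\ge\eta+\tfrac12\,\mathbb E|J-J'|\,\log M-\delta-\log2 .
\end{aligned}$$
Together with (7), this yields
$$\tfrac12\,\mathbb E|J-J'|\,\log M\le(a-1)\log m+b\delta+\log2\le b^2\log(2m).$$
Hence $\mathbb E|J-J'|\le1$. Gibbs' inequality against the law $2^{-|i|}/3$ on the integers gives $H(J-J')\le\log6$. By conditional independence,
$$H(J\mid Y)=H(J-J'\mid Y,J')\le\log6 .$$
Substituting into (6) gives $\delta\ge r\log m-(b-1)\log6$. ∎

Non-integer values cost a power of the dimension.

**Theorem 3.** *Consider $\ell_p$ on $\mathbb R^n$, where $a=2/p$ is not an integer. If $a<1$, then $\Delta^*(\ell_p)=n^{(1-a)/2}$. If $a>1$ has fractional part $\theta$, then*
$$n^{\theta(1-\theta)/2}\le\Delta^*(\ell_p)\le\sqrt2\,n^{\theta(1-\theta)/2}.$$

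**Proof.** Here $\Phi_\Omega=aH(X)$. Take an optimal routing of the uniform law. If $a<1$, then $C(V)\ge\log n$ gives $\delta\ge(1-a)\log n$. The network of depth one induces $\ell_2$ and attains this bound.

Now let $a=i+\theta$ with an integer $i\ge1$, and put $\eta=H(X\mid V_i)$. Lemma 2(b) gives $\theta\eta\le\delta$. For $1\le l\le i$, the Markov property gives
$$I(V_{l-1};V_l)=I(V_{l-1};V_i)+I(V_{l-1};V_l\mid V_i)\ge\log n-\eta+I(V_{l-1};V_l\mid V_i).$$
Condition the chain on $V_i$ and continue it from there along a fixed path. The resulting routings have average cost at least $a\eta-\delta_-$. Hence
$$a\log n+\delta_+\ge C(V)\ge(i+1)(\log n-\eta)+a\eta-\delta_- ,$$
that is, $(1-\theta)(\log n-\eta)\le\delta$. The two estimates imply $\delta\ge\theta(1-\theta)\log n$.

For the upper bound, first let $i=1$ and $k=\lceil n^{1-\theta}\rceil$. Use one hidden unit for each set of $k$ inputs. This induces the $k$-support norm ([2, 6], or Theorem 5). Its dual norm $\|y\|_{(k)}$ is the Euclidean norm of the $k$ entries of largest magnitude. With the dual exponent $p'=2/(1-\theta)$,
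$$\|y\|_{(k)}\le k^{\theta/2}\|y\|_{p'},\qquad \|y\|_{p'}^{p'}\le\big(1+nk^{-p'/2}\big)\|y\|_{(k)}^{p'}\le2\|y\|_{(k)}^{p'}.$$
The distortion is at most $2^{(1-\theta)/2}k^{\theta/2}\le\sqrt2\,n^{\theta(1-\theta)/2}$.

For $i>1$, prepend $i-1$ diagonal layers, each of which copies every input to its own unit. This multiplies the unit ball entrywise by $i-1$ Euclidean balls. By Hölder's inequality and (1), the same operation turns the ball of $\ell_{2/(1+\theta)}$ into that of $\ell_p$. It preserves inclusions, so the distortion does not increase. ∎

By restriction to a row or a column, Theorem 3 also bounds $\Delta^*(\Omega_{a,b})$ from below. For $d=T\to\infty$ there are thus exactly three regimes: distortion one, polylogarithmic distortion, and polynomial distortion.

## 4 Probabilistic Interpretation

This section motivates the next construction and is not used in the proofs. Lemma 1 treats a network as a cascade of channels, each charged for the information it passes on. With one hidden layer whose units are the independent sets of a graph, the least charge for that layer is Körner's graph entropy [11]. A diagonal layer placed after it pays the full entropy of the chosen set. This second charge is akin to the chromatic entropy of Alon and Orlitsky [1].

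By (2), a mixed quasi-norm asks $b-a$ layers to pay for the position of $X$ in its row, but not for the row. One layer can do so by emitting a random entry of every row. A second layer would have to pass on all of these entries, including those of the irrelevant rows. Lemma 3 shows that no architecture avoids this.

Passing on a codeword for the position is cheaper, but its length leaks information about the row. There are about $\log T$ possible lengths. We round most of them to multiples of a number of order $\log\log T$, and compensate by letting several inputs share a codeword.

## 5 Construction Algorithm

Let $r=b-a-1\ge1$. Let $s$ be the least positive integer with $s2^{(r+1)s}\ge\log_2T+2$, and put
$$K=2^{(r+1)s},\qquad L=\lfloor\log_2T\rfloor+5 .$$
Minimality of $s$ gives $K\log K=O(\log T)$, so $K=O(\log T/\log\log T)$.

Split each length $\lambda\in\{1,\dots,L-3\}$ as $\lambda=\iota+\kappa$, and attach an integer $k$ to it, as follows.

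- If $\lambda<(r+1)s$, put $\iota=\lfloor\lambda/2\rfloor$ and $k=0$.
- Otherwise, let $\iota$ be the positive multiple of $s$ for which $rs\le\kappa<(r+1)s$, and put $k=r\big((r+1)s-\kappa\big)$.

Define $\omega(\iota)=2^{-\iota}+K^{-1}\mathbf 1[\iota\in\{s,2s,\dots\}]$. In both cases,
$$0\le k\le\kappa\le\log_2K,\qquad \omega(\iota)^{-r}\le2^{k+r\kappa}\le K^r.\tag{8}$$
Moreover,
$$\sum_\lambda2^{-\iota(\lambda)}\le3+\frac{s}{2^s-1}\le4,\qquad\sum_{\iota=0}^{L-3}\omega(\iota)\le3.\tag{9}$$
Call an array of such lengths $(\lambda_{jt})$ *admissible* if $\sum_t2^{-\lambda_{jt}}\le1$ in every row.

**Algorithm 1.** Start with $a-1$ diagonal layers. For every admissible array, add a separate module between layer $a-1$ and a common output in layer $b$.

1. In each row, divide the inputs of each length $\lambda$ into as few *blocks* of size at most $2^\kappa$ as possible.
2. Give each block a binary codeword $\gamma$ of length $\iota+3$, so that the codewords of each row are prefix-free.
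3. Divide each block into $2^{\kappa-k}$ possibly empty *parts* of size at most $2^k$, labelled by the residues modulo $2^{\kappa-k}$.
4. Layer $a$ has units $(\gamma,y)$ with $y\in\{1,\dots,K\}$, common to all rows that use the string $\gamma$. Join the copy of an input to $(\gamma,y)$ if $\gamma$ is its codeword and $y$ is congruent to the label of its part.
5. Each of the $r-1$ layers $a+1,\dots,b-2$ has one unit per codeword. Join it to the units of the preceding layer that carry the same codeword.
6. Layer $b-1$ consists of the strings of length $L$ that extend a codeword. Join each unit of layer $b-2$ to all extensions of its codeword, and join these to the output.

Step 2 is possible by Kraft's inequality. Indeed, admissibility and (9) bound the sum of $2^{-\iota}$ over the blocks of a row by $1+4<8$.

**Lemma 5.** *The network of Algorithm 1 satisfies*
$$K^{-r/2}\,\Omega_{a,b}\le\|\cdot\|_{\mathcal N}\le96^{(r+1)/2}\,\Omega_{a,b}.$$

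**Proof.** Consider any path from an input of row $j$. Within that row, its unit in layer $a$ is reached only by the part of the input. Its units in the next $r$ layers are reached only by the block of the input, because the code is prefix-free. By (8),
$$\prod_{l=a}^{b-1}\rho_l\le2^{k+r\kappa}\le K^r .$$
Each diagonal layer costs $H(X)$. Lemma 2(d) now gives, for every routing,
$$C(V)\ge aH(X)+(r+1)H(X\mid J)-r\log K=\Phi_\Omega(\pi)-r\log K .$$
The first inequality follows from (3).

For the second, take $\alpha$ as in (1), and set
$$\lambda_{jt}=\Big\lceil\log_2\frac{2}{\beta_{jt}+1/T}\Big\rceil .$$
This array is admissible, and $2^{-\lambda_{jt}}\ge\beta_{jt}/4$. Use only its module and set the weights of all other modules to zero. Put $P(\gamma)=2^{-|\gamma|}\omega(|\gamma|-3)/3$, and assign the following masses:

- $c_j\beta_{jt}$ to input $(j,t)$ and to each of its copies;
- $P(\gamma)/K$ to a unit $(\gamma,y)$, and $P(\gamma)$ to a unit $\gamma$;
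- $2^{-L}$ to a unit of layer $b-1$.

By (9), each layer has total mass at most one. Divide the mass of each unit equally among its outgoing edges in use, and let these shares be the squared weights. The resulting predictor $\tilde\alpha$ lies in $B_{\mathcal N}$.

The coefficient $\tilde\alpha_{jt}$ is the expectation of $\prod(\text{mass}\times\text{out-degree})^{1/2}$ over a simple random walk from $(j,t)$, where the product runs over the units before the output. The only out-degrees that may differ from one are $K2^{k-\kappa}$ in layer $a-1$ and $2^{L-|\gamma|}$ in layer $b-2$. So the product is the same on all paths, and
$$\begin{aligned}
\tilde\alpha_{jt}^2&=(c_j\beta_{jt})^a\,2^{k-\kappa}\,P(\gamma)^r\,2^{-|\gamma|}\\
&=3^{-r}8^{-(r+1)}(c_j\beta_{jt})^a\,2^{-(r+1)\lambda_{jt}}\,2^{k+r\kappa}\omega(\iota)^r\\
&\ge96^{-(r+1)}c_j^{\,a}\beta_{jt}^{\,b},
\end{aligned}$$
using (8). Shrinking coordinates and changing signs puts $96^{-(r+1)/2}\alpha$ in $B_{\mathcal N}$. ∎

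## 6 Two Further Classifications

**1. Nested quasi-norms.** Take a rooted tree whose leaves are the inputs. Each internal node $\nu$ has at least two children and a parameter $a_\nu>0$. A leaf has value $|\alpha_x|$, and $\nu$ takes the $\ell_{2/a_\nu}$ quasi-norm of the values of its children. Let $\Omega$ be the value at the root.

**Theorem 4.** *Some network induces $\Omega$ if and only if all $a_\nu$ are integers and $a_\nu\le a_\mu+1$ whenever $\mu$ is an ancestor of $\nu$.*

**Proof.** Choose two leaves below different children of $\nu$. Theorem 3 shows that $a_\nu$ is an integer. Add a leaf below a child of $\mu$ that does not lead to $\nu$. Lemma 3 gives $a_\nu\le a_\mu+1$.

For sufficiency, iterate (1). The unit sphere of $\Omega$ is described by
$$\alpha_x^2=\prod_{\nu\text{ above }x}\beta_\nu(x)^{a_\nu},$$
where $\beta_\nu$ is a probability vector on the children of $\nu$, evaluated at the child leading to $x$. Let $H_\nu$ be the probability that $X$ lies below $\nu$, multiplied by the conditional entropy of the child leading to $X$. As before, $\Phi_\Omega=\sum_\nu a_\nu H_\nu$, and (3) holds.

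Put $D=\max_\nu a_\nu$. For $l<D$, the units of layer $l$ are the nonempty sets of leaves in which the lowest common ancestor $\nu$ of any two has $a_\nu\le l$. The output is the set of all leaves, and edges are inclusions. In any routing, $X\in V_l$. If $X$ lies below a node with $a_\nu>l$, then $V_l$ determines the child. The chain rule gives $I(X;V_l)\ge\sum_{a_\nu>l}H_\nu$. Summing over $l=0,\dots,D-1$ yields $C(V)\ge\Phi_\Omega$, so $\Omega\le\|\cdot\|_{\mathcal N}$.

It remains to represent the unit sphere. By compactness, we may assume that all entries of each $\beta_\nu$ are positive. Let $\nu_l(x)$ be the highest ancestor of $x$ with parameter at most $l$, or $x$ itself if there is none. The subtrees rooted at these nodes partition the leaves. By hypothesis, all parameters within them are at most $l+1$.

In each such subtree, draw a set of leaves from the top. Keep all children at a node with $a_\nu\le l$, and one child drawn from $\beta_\nu$ at a node with $a_\nu=l+1$. The result is a unit $S$ of layer $l$. Let $Q_l(S)$ be its probability, and put
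$$\sigma_l(x)=\sum_{S\ni x}Q_l(S),\qquad m_l(x)=\prod_{\nu\text{ strictly above }\nu_l(x)}\beta_\nu(x).$$
Then $m_l(x)\sigma_l(x)$ is the product of $\beta_\nu(x)$ over the ancestors of $x$ with $a_\nu>l$.

A set drawn for layer $l+1$ contains all or none of the leaves below $\nu_l(x)$. Hence the following weight on an edge $S\subseteq S'$ does not depend on the choice of $x\in S$:
$$w_{SS'}^2=m_l(x)\,Q_l(S)\,Q_{l+1}(S')/\sigma_{l+1}(x).$$
Summing over $S'$, then over $S$ in one subtree, and then over the subtrees gives $1$. The paths from $x$ with nonzero weight are all sequences of sets $S_l\ni x$ with $Q_l(S_l)>0$. Since $\sigma_0=\sigma_D=1$, their products sum to
$$\prod_{l<D}\big(m_l(x)\sigma_l(x)\big)^{1/2}=\prod_{\nu\text{ above }x}\beta_\nu(x)^{a_\nu/2}.\qquad∎$$

**2. Norms.** For a family $\mathcal G$ of sets covering the inputs, the latent group lasso norm [9] has as its unit ball the convex hull of the Euclidean unit balls supported on members of $\mathcal G$. The layerwise Cauchy–Schwarz bound familiar from [13] shows that there are no other convex examples.

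**Theorem 5.** *A norm is induced by a network if and only if it is a multiple of a latent group lasso norm, and one hidden layer suffices. The permutation-invariant ones are the multiples of the $k$-support norms.*

**Proof.** Let $\mathcal G$ consist of the input sets of the units of layer $1$. Each corresponding Euclidean ball lies in $B_{\mathcal N}$, by using a single path above that unit. Conversely, every $\alpha\in B_{\mathcal N}$ equals $\sum_y h(y)w_{\cdot y}$, where $y$ ranges over layer $1$ and $\|h\|_2\le\prod_{l\ge2}\|W_l\|_F\le1$. Thus $\sum_y|h(y)|\,\|w_{\cdot y}\|_2\le1$, and $\alpha$ lies in the convex hull of those balls. If $B_{\mathcal N}$ is convex, it equals this hull.

With one hidden layer, a convex combination $\sum_y c_y\beta_y$ is realized by incoming weights $\sqrt{c_y}\,\beta_y$ and outgoing weights $\sqrt{c_y}$. So every such hull occurs.

Finally, by strict convexity, a Euclidean unit vector belongs to the hull exactly when its support lies in a member of $\mathcal G$. Under permutation invariance, these supports are the sets of size at most some $k$. ∎

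**Table 1.** Least distortion for some common exponents, with $m=\min\{d,\log T/\log\log T\}$.

| Penalty | $(p,q)$ | $(a,b)$ | $\Delta^*$ |
|---|---|---|---|
| Group lasso | $(1,2)$ | $(2,1)$ | $1$ |
| Multi-level lasso [12] | $(1/2,1)$ | $(4,2)$ | $1$ |
| Formulations proposed in [16] | $(2/3,2)$, $(2/3,1)$ | $(3,1)$, $(3,2)$ | $1$ |
| Exclusive lasso [17] | $(2,1)$ | $(1,2)$ | $1$ |
| Nonconvex exclusive penalties | $(2,2/3)$, $(1,1/2)$ | $(1,3)$, $(2,4)$ | $\Theta(\sqrt m)$ |
| Nonconvex exclusive penalty | $(2,1/2)$ | $(1,4)$ | $\Theta(m)$ |
| $\ell_{4/3}$ | $(4/3,4/3)$ | $(3/2,3/2)$ | $\Theta((dT)^{1/8})$ |

## 7 Conclusion

Eliminating multiplicative factors on a logarithmic scale turns weight decay into the information cost of routing an input through a network. This settles which mixed quasi-norms can be induced without weight sharing: the constructions of [6] already cover every possible pair of exponents. The other integer pairs have unbounded distortion, whose order we determined. The same method classifies the nested quasi-norms and gives the distortion of $\ell_p$ up to a constant. The lower bounds hold for networks of any size, while the matching networks can be exponentially wide. We have not determined the best distortion at polynomial width, or the exact polynomial rate for mixed quasi-norms with non-integer $a$ or $b$.
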